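# A tight lower bound for every dual simplex rule in shortest path reoptimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the origin of a shortest path problem changes, the dual simplex method repairs the old tree with at most $n-1$ pivots. This work determines what happens when the old basis has $k$ origins, that is, $k$ nodes other than the new root with no entering tree arc.

Over strongly connected networks with at most $n$ nodes, at most $m\ge n$ arcs and no negative cycle, the best possible pivot rule needs $\Theta(\min\{m,\,n\log(k+1)\})$ pivots in the worst case. The main result is the lower bound. It comes from an explicit network with exponentially large integer costs, and it holds even for rules that know the optimal tree in advance.

The same construction shows that the worst-case diameter of the dual polyhedron is $\Theta(\min\{m,\,n\log n\})$ when some node reaches all the others. The polyhedra attaining this bound are unbounded. When $\sigma$ nodes are allowed in order to reach all the others, and the number of arcs is unrestricted, the worst-case diameter is $\Theta(n(\sigma+\log n))$.

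## 1 Pivot counts in shortest path reoptimization

Transportation models call for long sequences of related shortest path computations. A change of the origins leaves the dual constraints untouched, so the last basis stays dual feasible and the dual simplex method is a natural way to resume from it.

For a move from one origin to another, Florian, Nguyen and Pallottino (1981) gave such an algorithm. Nguyen, Pallottino and Scutellà (1999) observed that it is an implementation of Dijkstra's method (1959), and searched for dual methods that behave differently. Dijkstra's method can start from any feasible potentials, and always ends after at most $n-1$ dual ascent operations. One may therefore ask whether a good dual simplex rule can match this count from every dual feasible basis, for instance from the shortest path forest of several old origins.

For an arbitrary dual feasible basis, Adler and Cosares (1990) obtained the bound $\min\{m-n+1,\ n(n-1)/2\}$. Borgwardt, Finhold and Hemmecke (2014) bounded the diameter of a general dual network polyhedron by $\min\{(n-1)m,\ n^3/6\}$, and gave examples of diameter at least $4n/3-4$. Balinski (1984) found dual transportation polyhedra of quadratic diameter, but in those networks no node reaches all the others. Much larger lower bounds are known for particular primal rules (Friedmann, Hansen and Zwick, 2014), but they do not constrain the best rule. To our knowledge, no bound superlinear in $n$ was known for all dual simplex rules on shortest path problems.

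Here the question is answered in the negative, and the exact order of growth is found for every density and every number of old origins. In particular:

- the bound $m-n+1$ of Adler and Cosares is optimal, up to a constant factor, for all $2n\le m\le n\log n$;
- $\Omega(n\log n)$ pivots may be unavoidable on networks with only $O(n\log n)$ arcs;
- the agreement between dual simplex and Dijkstra's method is special to the case of few old origins. With $k$ old origins, maintaining a basis costs a factor $\Theta(\log(k+1))$ in the worst-case number of iterations.

Section 2 states the problem. Section 3 contains the lower bound, which is the contribution of this work. Section 4 gives the elementary upper bounds needed to show that it is tight.

The construction borrows two known devices. Rapidly growing costs are standard in simplex lower bounds. The arcs follow a binomial tree that reproduces itself, as in the lower bounds for path compression of Fischer (1972) and of Tarjan and van Leeuwen (1984).

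## 2 Reoptimization from a dual feasible basis

### 2.1 The dual polyhedron

Let $G=(N,A)$ be a weakly connected directed graph with $n\ge2$ nodes, $m$ arcs, real costs $c_{ij}$ and no negative cycle. Given a root $s$, consider

$$P=\{\pi\in\mathbb R^N:\ \pi_s=0,\ \ \pi_j-\pi_i\le c_{ij}\ \ \forall (i,j)\in A\}.$$

An arc is *tight* at $\pi$ if its reduced cost $\bar c_{ij}=c_{ij}+\pi_i-\pi_j$ is zero. A point of $P$ is a vertex exactly when its tight arcs connect $N$, directions being ignored. A *dual feasible basis* is a spanning tree $T$ whose arcs are all tight at some vertex. The *diameter* of $P$ is that of the graph formed by its vertices and bounded edges.

Paths and cycles may traverse arcs in either sense, unless they are called directed. The *signed cost* $c(Q)$ of a path or cycle $Q$ counts forward arcs positively and backward arcs negatively. If $Q$ is a tight path from $x$ to $y$, then $c(Q)=\pi_y-\pi_x$.

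### 2.2 The dual simplex pivot

Suppose that $s$ reaches every node. The shortest path problem with root $s$ sends one unit of flow from $s$ to each other node. A tree arc has negative basic flow exactly when it points towards $s$, and it is then called *reverse*.

A *pivot* consists of the following operations:

- remove a reverse arc, and let $S$ be the part of the tree separated from $s$;
- increase the potentials in $S$ by the least reduced cost of an arc entering $S$;
- add to the tree an arc attaining this minimum.

A pivot either follows an edge of $P$ or stays at the same vertex. A basis without reverse arcs is *optimal*, and its potentials are the distances from $s$.

**Definition 1:** An *origin* of a basis is a node other than $s$ with no entering tree arc.

A basis is optimal exactly when it has no origin. A shortest path tree rooted at $r\ne s$ has one origin, namely $r$.

**Definition 2:** Consider all strongly connected networks with at most $n$ nodes, at most $m$ arcs and no negative cycle, all roots, and all dual feasible bases with at most $k$ origins. For each, take the least number of pivots leading to an optimal basis. The maximum of these numbers is denoted by $\Pi(n,m,k)$.

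## 3 A network on which every rule is slow

### 3.1 The network

Fix integers $h\ge1$ and $q\ge1$, and set $k=2^{h-1}$ and $p=q+k-1$. The network $G(h,q)$ has a root $s$, old origins $a_1,\dots,a_k$, *relays* $v_1,\dots,v_p$, and *gates* $w_1,\dots,w_q$.

With each *round* $t=1,\dots,q$ associate the nodes

$$u^t_0=a_r\ \ (r\equiv t \bmod k),\qquad u^t_j=v_{t+2^{h-j}-1}\ \ (1\le j\le h),\qquad u^t_{h+1}=s.$$

There are four kinds of arcs:

- the *chain arcs* $(u^t_{j-1},u^t_j)$, for every round $t$ and $1\le j\le h$;
- the *gate arcs* $(u^t_j,w_t)$, for every round $t$ and $0\le j\le h+1$;
- the *floor arc* $(x,s)$, for every old origin or relay $x$;
- the *ceiling arc* $(s,x)$, for every old origin or relay $x$.

These arcs are all distinct. Indeed, a chain arc leaving an old origin determines its round through its head. For a chain arc between relays, the difference of the indices determines $j$, and the head then determines $t$. Hence

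$$n=2(q+k),\qquad m=2qh+2(n-1). \tag{1}$$

For example, when $h=3$ the first three chains are

$$a_1\to v_4\to v_2\to v_1,\qquad a_2\to v_5\to v_3\to v_2,\qquad a_3\to v_6\to v_4\to v_3.$$

To define the costs, form a list as follows. For $t=1,\dots,p$ in turn, append

1. the $h$ chain arcs of round $t$, if $t\le q$;
2. the gate $w_t$, if $t\le q$;
3. the ceiling arc of $v_t$.

Finally append the ceiling arcs of the old origins.

Let $M=4(h+2)$, and give the $\ell$-th item of the list the *scale* $M^\ell$. The cost of a chain arc or ceiling arc is its scale. If $\beta_t$ is the scale of $w_t$, then the gate arc $(u^t_j,w_t)$ has scale $\beta_t$ and cost $(j+1)\beta_t$. Floor arcs have cost zero and no scale. They force $\pi_x\ge0$ for every old origin or relay $x$.

Let $\pi^*$ be the vector of distances from $s$, and let $\pi^0$ be the vector of distances from the set $\{s,a_1,\dots,a_k\}$. Both are vertices of $P$. A basis $T^0$ for $\pi^0$ consists of a shortest path forest from that set, together with the floor arcs of $a_1,\dots,a_k$. Its origins are exactly $a_1,\dots,a_k$.

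The idea is as follows. On the way from $\pi^0$ to $\pi^*$, the gate $w_t$ must pass from the first node of its chain to $s$. It can skip a node of the chain only if that node is tied to its predecessor by a chain arc. Such ties cannot be inherited from earlier rounds, because the ceilings disable the old ones.

### 3.2 Basic properties

**Property 1:** Let $Q$ be a simple path or cycle, and let $\theta$ be a scale.

(a) If all the scales on $Q$ are smaller than $\theta$, then $|c(Q)|<\theta/3$.

(b) If the largest scale on $Q$ is $\theta$, then $|c(Q)|>2\theta/3$.

*Proof:* A scale $\gamma$ present on $Q$ is carried either by one arc, or by two arcs entering the same gate. In the second case the two arcs are traversed in opposite senses and have different costs. Thus $\gamma$ contributes to $c(Q)$ a nonzero integer multiple of $\gamma$, of absolute value at most $(h+2)\gamma=M\gamma/4$.

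Since $M\ge12$, the scales smaller than $\theta$ contribute in absolute value at most

$$\frac{\theta}{4}\left(1+\frac1M+\frac1{M^2}+\cdots\right)<\frac\theta3 .$$

Both statements follow. $\diamondsuit$

The floor arcs form a star, so every cycle contains an arc with a scale. By Property 1(b), no cycle is tight. Therefore the tight arcs of a vertex form exactly one spanning tree, and **along an edge of $P$ exactly one new arc becomes tight**.

Let $F_t$ be the set of the chain arcs of rounds $1,\dots,t$ whose head is a relay $v_i$ with $i\ge t$. It contains the whole chain of round $t$.

**Property 2:** $F_t$ is a forest.

*Proof:* Chain arcs never enter an old origin, and they decrease the index between relays. So they contain no directed cycle, and it suffices to show that at most one arc of $F_t$ leaves each node.

An arc of round $\tau$ leaving $a_r$ has head $v_{\tau+k-1}$. It belongs to $F_t$ only if $t-k+1\le\tau\le t$. At most one such $\tau$ is congruent to $r$ modulo $k$.

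An arc of round $\tau$ leaving $v_i$ satisfies $i=\tau+2^b-1$ for some $b\ge1$, and its head is $v_{i-2^{b-1}}$. It belongs to $F_t$ only if $\tau\le t\le i-2^{b-1}$, that is,

$$2^{b-1}\le i-t\le 2^b-1.$$

This determines $b$, and hence the arc. $\diamondsuit$

For a vertex $\pi$, let $I_t(\pi)$ be the set of the indices $j$ such that $(u^t_j,w_t)$ is tight.

**Property 3:** $I_t(\pi^0)=\{0\}$ and $I_t(\pi^*)=\{h+1\}$. If $\pi$ and $\pi'$ are adjacent vertices, then $I_t(\pi)\cap I_t(\pi')\neq\emptyset$.

*Proof:* No arc leaves $w_t$, so at every vertex

$$\pi_{w_t}=\min_{0\le j\le h+1}\{\pi_{u^t_j}+(j+1)\beta_t\}. \tag{2}$$

At $\pi^0$ the term $j=0$ equals $\beta_t$, while every other term is at least $2\beta_t$.

For $j\le h$, a simple directed path from $s$ to $u^t_j$ starts with the ceiling arc of an old origin or of a relay $v_i$ with $i\ge t$. It therefore costs at least $M\beta_t$. So at $\pi^*$ only the term $j=h+1$ attains the minimum.

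Finally, the arcs tight at both $\pi$ and $\pi'$ form a forest with two components. If none of them entered $w_t$, the components would be $\{w_t\}$ and $N\setminus\{w_t\}$. Then $\pi$ and $\pi'$ would differ only at $w_t$, contradicting (2). $\diamondsuit$

The next property is the core of the argument.

**Property 4:** Let $1\le t\le q$ and $1\le j\le h$. On every edge path of $P$ from $\pi^0$ to $\pi^*$ there is a vertex at which the gate arc $(u^t_j,w_t)$ or the chain arc $(u^t_{j-1},u^t_j)$ is tight.

*Proof:* Write $w$, $u_i$, $\beta$, $I$ for $w_t$, $u^t_i$, $\beta_t$, $I_t$. Assume that $(u_j,w)$ is tight at no vertex of the path.

Let $\pi$ be the last vertex of the path such that $I(\pi)$ contains an index $i<j$. By Property 3, $\pi$ exists and is not the final vertex. It shares an index with the next vertex, so $I(\pi)$ also contains an index $i'>j$. We show that $(u_{j-1},u_j)$ is tight at $\pi$.

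*The size of $\pi_{u_j}$.* Since $\pi_{u_{i'}}\ge0$, we have $\pi_w\ge(j+2)\beta$. Feasibility of the arc $(u_j,w)$ gives

$$\pi_{u_j}\ \ge\ \pi_w-(j+1)\beta\ \ge\ \beta. \tag{3}$$

The arc $(s,w)$ gives $\pi_w\le(h+2)\beta$, so $\pi_{u_i}=\pi_w-(i+1)\beta\le(h+1)\beta$. The chain from $u_i$ to $u_j$ is a directed path whose cost is less than $\beta/3$, by Property 1(a). Hence

$$\pi_{u_j}<(h+2)\beta=M\beta/4. \tag{4}$$

*The tree path to $u_j$.* Let $Q$ be the path from $s$ to $u_j$ in the tree of $\pi$, so that $c(Q)=\pi_{u_j}$. By (3) and Property 1(a), $Q$ has a scale at least $\beta$. By (4) and Property 1(b), it has no scale larger than $\beta$. Thus $Q$ passes through $w$.

Let $u_\ell$ be the node following $w$ on $Q$, and let $Q'$ be the part of $Q$ from $u_\ell$ to $u_j$. Then $\ell\in I(\pi)$, so $\ell\ne j$. The path $Q'$ avoids $s$ and $w$, and all its scales are smaller than $\beta$. By Property 1(a),

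$$|\pi_y-\pi_{u_j}|<\beta/3\qquad\text{for every node } y \text{ of } Q'. \tag{5}$$

Apply (5) to $y=u_\ell$, whose potential is $\pi_w-(\ell+1)\beta$, and use (3). This gives $\ell<j+1/3$, and therefore $\ell<j$.

*The arcs of $Q'$.* By (3) and (5), every node of $Q'$ has potential larger than $2\beta/3$. On the other hand, for $\tau<t$ both $v_\tau$ and $w_\tau$ are entered by an arc from $s$ of cost at most $(h+2)\beta/M=\beta/4$. These nodes are thus not on $Q'$.

The chain arcs and gate arcs of rounds later than $t$ have scales larger than $\beta$, so they are not on $Q'$ either. Floor and ceiling arcs are excluded because $Q'$ avoids $s$. It follows that $Q'\subseteq F_t$.

By Property 2, $Q'$ is the unique path of $F_t$ between $u_\ell$ and $u_j$, which is the segment $u_\ell,u_{\ell+1},\dots,u_j$ of the chain. Its last arc $(u_{j-1},u_j)$ is therefore tight. $\diamondsuit$

### 3.3 The lower bound

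**Theorem 1:** In the dual polyhedron of $G(h,q)$, every edge path from $\pi^0$ to $\pi^*$ has more than $qh$ edges.

*Proof:* Property 4 specifies $qh$ pairwise disjoint pairs of arcs. From each pair choose an arc that is tight somewhere on the path.

No chosen gate arc is tight at $\pi^0$, by Property 3. At most $p$ chain arcs are tight at $\pi^0$, since $T^0$ has one arc entering each relay.

The $q$ arcs $(s,w_t)$ and the $k$ arcs $(s,a_r)$ belong to none of the pairs. They are tight at $\pi^*$ and not at $\pi^0$.

So at least $qh-p+q+k=qh+1$ arcs that are not tight at $\pi^0$ become tight along the path. Each edge accounts for only one of them. $\diamondsuit$

**Corollary 1:** Add to $G(h,q)$ the $q$ arcs $(w_t,s)$, with cost zero. The resulting network is strongly connected, and $T^0$ is a dual feasible basis with $k=2^{h-1}$ origins. Every sequence of dual simplex pivots from $T^0$ to an optimal basis has length greater than

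$$qh=\left(\frac n2-k\right)(1+\log_2k).$$

*Proof:* The new arcs are satisfied by $\pi^0$ and do not belong to $T^0$. An arc added by a pivot has its head in $S$, and $s\notin S$. Hence the new arcs never enter the basis, and the sequence is also a sequence of pivots in $G(h,q)$. Apply Theorem 1. $\diamondsuit$

By (1), $m-n+1=2qh+n-1$ in $G(h,q)$. For $q\ge k$ and $h\to\infty$, Theorem 1 thus forces asymptotically at least half of the bound of Adler and Cosares.

## 4 Tightness of the bound

### 4.1 Two pivot rules

The first bound is that of Adler and Cosares (1990). A short proof is included because the rule is used again below.

**Property 5:** If $s$ reaches every node, then $m-n+1$ pivots suffice from any dual feasible basis.

*Proof:* Let $K$ be the set of nodes reached from $s$ by directed tree paths. If $K\ne N$, take a component $S$ of $T-K$. It is attached to $K$ by a single arc, which points into $K$. Pivot on this arc.

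The set $K$ never shrinks. Removed arcs have their heads in $K$, whereas added arcs have their heads outside $K$. So a removed arc never returns, and there are only $m-n+1$ arcs outside the final tree. $\diamondsuit$

For the second bound, write $H_k=1+\frac12+\dots+\frac1k$. Changing the root only shifts all the potentials by a constant, so a pivot for any root follows an edge of $P$ or stays at a vertex.

**Property 6:** Let $\Sigma$ be a set of nodes from which every node can be reached. Call a node *uncovered* if it lies outside $\Sigma$ and has no entering tree arc. From a dual feasible basis with $k$ uncovered nodes, at most $(n-1)H_k$ pivots, each for some root in $\Sigma$, lead to a basis with no uncovered node.

*Proof:* The *cell* $C(x)$ of an uncovered node $x$ is the set of nodes reached from $x$ by directed tree paths whose nodes after $x$ lie outside $\Sigma$ and have exactly one entering tree arc. Let $A(x)$ be the set of tree arcs with tail in $C(x)$.

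Distinct cells are disjoint, so some uncovered $x$ has $|A(x)|\le(n-1)/k$. Take as root a node $a\in\Sigma$ that reaches $x$ in $G$.

The tree path from $x$ to $a$ leaves the cell between nodes $z\in C(x)$ and $y\notin C(x)$. No tree arc enters the cell, so the arc in question is $(z,y)$, and it is reverse. Pivot on it. The detached set $S$ contains $C(x)$ but not $a$, so an arc entering $S$ exists. By the definition of the cell, either $y\in\Sigma$ or $y$ has another entering tree arc. Hence no node becomes uncovered.

Suppose that $x$ is still uncovered. The only tree arc between $S$ and its complement now enters $S$, and no node of $S$ has lost an entering arc. So the new cell of $x$ is contained in the old one, and the new set $A(x)$ is contained in the old one minus $(z,y)$.

Repeat with the same $x$ and $a$. Since $A(x)$ is nonempty while $x$ is uncovered, $x$ is covered after at most $(n-1)/k$ pivots. Induction on $k$ completes the proof. $\diamondsuit$

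### 4.2 The number of pivots

**Theorem 2:** For $m\ge n\ge11$ and $1\le k<n$,

$$\Pi(n,m,k)=\Theta\big(\min\{m,\ n\log(k+1)\}\big),$$

with absolute constants.

*Proof:* The upper bound follows from Property 5 and from Property 6 with $\Sigma=\{s\}$.

For the lower bound, let $q=\lfloor n/11\rfloor\ge n/22$. Let $h$ be the largest integer such that

$$2^{h-1}\le\min\{k,q\}\qquad\text{and}\qquad q(2h+9)\le m.$$

The value $h=1$ satisfies these conditions. By (1), the network of Corollary 1 has at most $4q\le n$ nodes and at most $q(2h+9)\le m$ arcs. Its initial basis has at most $k$ origins. Thus $\Pi(n,m,k)\ge qh$.

By the maximality of $h$, one of three cases occurs:

- $2^h>k$, and then $h\ge\log_2(k+1)$;
- $2^h>q$, and then $k+1\le n<2^{h+4}$, so $h\ge\frac15\log_2(k+1)$;
- $q(2h+11)>m$, and then $qh>m/13$.

In each case $qh=\Omega(\min\{m,n\log(k+1)\})$. $\diamondsuit$

When $k$ is a large power of two and $k=o(n)$, the constants are close. Corollary 1 forces about $0.72\,n\ln k$ pivots, and Property 6 uses at most about $n\ln k$.

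### 4.3 The diameter

**Corollary 2:** Let $m\ge n\ge11$. Among networks with at most $n$ nodes and $m$ arcs in which some node reaches all the others, the largest diameter of $P$ is $\Theta(\min\{m,n\log n\})$.

*Proof:* Properties 5 and 6 join every vertex to $\pi^*$, which gives the upper bound. For the lower bound, choose $h$ and $q$ as in Theorem 2 with $k=n-1$, and apply Theorem 1. $\diamondsuit$

The last result connects this case with the quadratic examples of Balinski.

**Theorem 3:** Let $n\ge11$ and $1\le\sigma\le n$. Among weakly connected networks with at most $n$ nodes in which every node can be reached from some set of at most $\sigma$ nodes, the largest diameter of $P$ is $\Theta(n(\sigma+\log n))$.

*Proof:* Balinski (1984) showed that the complete bipartite network with $r$ sources and $n-r$ sinks has, for suitable costs, a dual polyhedron of diameter $(r-1)(n-r-1)$. Taking $r=\min\{\sigma,\lfloor n/2\rfloor\}$ and using also Corollary 2 gives the lower bound.

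For the upper bound, let $\Sigma$ contain one node of each strong component that no arc enters, so that $|\Sigma|\le\sigma$. Order its nodes as $r_1,r_2,\dots$, and let $U_i$ be the set reachable from $r_1,\dots,r_i$, with $U_0=\emptyset$. By weak connectivity, the order can be chosen so that $r_i$ reaches $U_{i-1}$ for every $i>1$.

Starting from any basis, first apply Property 6. Then perform one phase for each $r_i$. Before phase $i$, the following conditions hold:

- $U_{i-1}$ is spanned by a subtree of the basis;
- the potential differences within $U_{i-1}$ do not depend on the starting basis;
- every node outside $U_{i-1}\cup\Sigma$ has an entering tree arc.

In phase $i$, contract $U_{i-1}$ (if nonempty), keeping its potential differences fixed. Run the rule of Property 5 with root $r_i$, always choosing a component $S$ that is entered by some arc of $G$ from $K$. Stop when no arc of $G$ leaves $K$.

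At that point $K$ is the image of $U_i$, and its potentials, relative to $r_i$, are the distances from $r_i$ in the contracted network. All the removed arcs had their heads in $U_i$. So the three conditions hold for the next phase.

Each component of $T-K$ contains a node with no entering tree arc. Such a node is either the contracted node or a member of $\Sigma\setminus U_{i-1}$, so there are at most $\sigma$ components. Each pivot either enlarges $K$ or merges two components. Since $K$ is enlarged at most $|U_i\setminus U_{i-1}|$ times, phase $i$ has at most $\sigma|U_i\setminus U_{i-1}|$ pivots.

Every vertex is therefore joined to the same final vertex by at most $(n-1)H_n+\sigma n$ pivots. $\diamondsuit$

Two limits of these results should be noted.

- In strongly connected networks, where $P$ is bounded, the lower bound concerns dual simplex pivots only. A general edge path may lower the gates onto the arcs added in Corollary 1, and we do not determine whether the diameter of these polytopes can be superlinear in $n$.
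- The costs of $G(h,q)$ have polynomial encoding length but exponential magnitude. The worst case for polynomially bounded costs is not settled here.
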